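# Benign Overfitting from Rounding in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A tiny amount of independent noise in the covariates can make it harmless to interpolate noisy labels. Every computer perturbs covariates by rounding them, but rounding errors are a deterministic function of the data. We ask whether they have the same effect. For gaussian covariates rounded to a grid, we prove matching upper and lower bounds on the cost of fitting the noise with the minimum norm interpolator. The bounds involve a new effective rank, which counts the coordinates that can be told apart at the given precision and is not determined by the covariance eigenvalues. For stationary fields of smoothness $H$ on a $D$-dimensional domain, none of which is benign without rounding, we obtain a necessary and sufficient condition. If $H>1$, overfitting on $n$ examples is benign exactly when the number of bits lies between $\frac1D\log_2 n$ and $\frac HD\log_2 n$, with diverging margins, and the best precision gives a polynomial rate. If $H=1$, the window shrinks to $\frac12\log_2\ln n$ bits. If $H<1$, it is empty.

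## 1 Introduction

Whether it is safe to interpolate noisy labels depends on very small features of the covariates. Bartlett, Long, Lugosi and Tsigler [2] characterized benign overfitting in linear regression through two effective ranks of the covariance, and gave two contrasting examples. In infinite dimensions, eigenvalues $k^{-q}$ with $q>1$ are never benign. In large finite dimension, even exponentially decaying eigenvalues become benign once a little isotropic noise is added to the covariates, and this noise may be almost exponentially small.

Stored data always carry a small perturbation, since each coordinate has been rounded to a multiple of some $\alpha$. It is customary to model the rounding errors as independent noise of variance $\alpha^2/12$. If that model could be trusted here, finite precision would itself be a source of benign overfitting. But rounding adds no randomness, and the errors in different coordinates can be strongly dependent.

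In this paper, we study the minimum norm interpolator when gaussian covariates are rounded, both in training and in prediction. Our main result shows that rounding errors can hide label noise as independent errors do, with one change. The dimension is replaced by a *resolved dimension*, roughly the number of coordinates that typically differ from one another by more than $\alpha$.

This change creates a conflict that independent noise does not have. The grid must be coarse enough for the errors to dominate the tail of the spectrum, and fine enough to resolve many more than $n$ coordinates. For stationary signals and images, we show that both demands can be met if and only if the smoothness index is at least one. For such data, storing too many bits destroys consistency, and so does storing too few. For rougher data, rounding never gives consistency, although the independent noise model predicts that it should.

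Independent covariate noise has been studied as an implicit regularizer by Kobak, Lomond and Sanchez [9], by Li, Su and Sejdinovic [11], and, for functional covariates, by Jones and Whiteley [8]. Zhang, May, Dao and Ré [18] analyzed ridge regression with stochastic rounding, where the errors are conditionally independent by construction. The inconsistency of interpolation under power law spectra is studied further in [12, 19]. The closest construction to ours is that of Haas, Holzmüller, von Luxburg and Steinwart [7], who obtain consistent interpolation by adding a narrow spike to a kernel. They choose its height and width separately, whereas rounding ties the two together.

Tsigler and Bartlett [17] showed that the risk is controlled once the Gram matrix of the low variance part of the data is well conditioned, and we follow their decomposition. For dependent features, this conditioning has been verified under moment assumptions on all one-dimensional marginals [10]. It has also been verified by a Frobenius norm estimate that needs an effective dimension of order $n^2$ [13]; see also [3]. For our fields, that estimate would reach only $H>2$. Our main technical step proves the conditioning at resolved dimension of order $n$, with no logarithmic loss.

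Section 2 gives the definitions and Section 3 the results. Section 4 relates them to quantized networks. Section 5 proves the main theorem, and the appendices contain the remaining proofs.

## 2 Definitions and Notation

Coordinates are indexed by a probability space $(T,\mu)$, and $\mathbb H=L^2(\mu)$ is assumed separable. The uniform measure on $\{1,\dots,p\}$ gives regression in dimension $p$.

**Definition 1 (Regression with rounded covariates).** Let $x=(x(t))_{t\in T}$ be a measurable centered gaussian process with unit variances and correlation function $\rho(s,t)$. Its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, which sum to one. The response is $y=\langle x,\theta^*\rangle+\varepsilon$, where $\varepsilon$ is independent of $x$, with mean zero and variance $\sigma^2>0$.

For a *precision* $\alpha\in(0,1]$, let $\tilde x(t)$ be the multiple of $\alpha$ nearest to $x(t)$, and let $e=\tilde x-x$. The excess risk of $\theta\in\mathbb H$ is
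$$R(\theta)=\mathbb E\big(\langle\tilde x,\theta\rangle-\langle x,\theta^*\rangle\big)^2 .$$

Write $\tilde\Sigma$ and $\Sigma_e$ for the covariances of $\tilde x$ and $e$. Given $n$ independent examples, let $X,\tilde X,E:\mathbb H\to\mathbb R^n$ have rows $x_i,\tilde x_i,e_i$.

**Definition 2 (Minimum norm estimator).** The estimator is $\hat\theta=\tilde X^\dagger\boldsymbol y$. Averaging over the label noise gives
$$\mathbb E_\varepsilon R(\hat\theta)=B+\sigma^2V,\qquad B=R(\tilde X^\dagger X\theta^*),\qquad V=\|\tilde\Sigma^{1/2}\tilde X^\dagger\|_F^2 .$$
For a fixed problem, a sequence of precisions $\alpha_n$ is *benign* if $\mathbb E_\varepsilon R(\hat\theta)\to0$ in probability.

Recall from [2] the effective ranks $r_0(\Sigma)=1/\lambda_1$ and $R_0(\Sigma)=1/\sum_i\lambda_i^2$. We need two more.

**Definition 3 (Resolved dimensions).** For a centered gaussian process $w$ with constant variance $\nu^2$ and covariance function $\rho_w$, define
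$$\frac1{p_\alpha(w)}=\sup_s\int\exp\Big(-\frac{\nu^2-|\rho_w(s,t)|}{\alpha^2}\Big)\,d\mu(t).$$
Put $p_\alpha=p_\alpha(x)$ and $\omega=4\pi^2/\alpha^2$, and define
$$\frac1{P_\alpha}=\iint\Big(\frac{\sinh(\omega\rho(s,t))}{\sinh\omega}\Big)^2d\mu(s)\,d\mu(t).$$

The last definition asks that some small part of $x$ be independent across polylogarithmically many groups of coordinates.

**Definition 4 (Local component).** A process $w$ is a *local component* of $x$ with $\chi$ colors if the following hold.

1. $x=x^0+w$ in law, with $x^0$ and $w$ independent centered gaussian processes.
2. $w$ has constant variance at least $\alpha^2\ln n$.
3. $T$ has a finite partition into blocks of measure at most $\ln^{-4}n$, colored with $\chi$ colors, such that the restrictions of $w$ to the blocks of any one color are independent.

We write $u_n\ll v_n$ for $u_n/v_n\to0$. We write $Y_n=\Theta_P(v_n)$ if both $Y_n/v_n$ and $v_n/Y_n$ are bounded in probability.

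## 3 Main Results

The main theorem determines the cost of fitting the noise up to a constant factor.

**Theorem 5.** For every $\delta\in(0,1)$ and $\chi\ge1$ there are $b,c>2$ with the following property. Suppose that $n\ge c$, $r_0(\Sigma)\le n$ and $p_\alpha\ge cn$. Define
$$\tau_k=\alpha^2+\sum_{i>k}\lambda_i,\qquad k^*=\min\{k\ge0:\tau_k\ge bn\lambda_{k+1}\},$$
$$v=\frac{k^*}{n}+\frac{n}{\tau_{k^*}^2}\Big(\sum_{i>k^*}\lambda_i^2+\frac{\alpha^4}{P_\alpha}\Big).$$
If $k^*\ge n/16$, then $V\ge1/c$ with probability at least $1-\delta$. If $k^*<n/16$, assume in addition that either

- (a) $p_\alpha\ge cn^2$, or
- (b) $x$ has a local component $w$ with $\chi$ colors and $p_\alpha(w)\ge ck^*$.

Then, with probability at least $1-\delta$, $\hat\theta$ interpolates the data and
$$B\le c\,\|\theta^*\|^2\,\frac{\tau_{k^*}}n,\qquad \frac vc\le V\le cv .$$

### 3.1 Resolved Dimension and Smoothness

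The quantity $v$ has the form that [2] gives when independent noise of total variance $\alpha^2$ is spread over $P_\alpha$ directions. This number lies between the effective rank and the dimension.

**Lemma 6.** $P_\alpha\ge\max\{p_\alpha,R_0(\Sigma)\}$. In dimension $p$ we have $P_\alpha\le p$, and $p_\alpha\ge p/2$ whenever $|\rho(s,t)|\le1-\alpha^2\ln p$ for all $s\ne t$.

*Proof.* The first claim follows from $|\sinh(\omega\rho)|/\sinh\omega\le\min\{|\rho|,e^{-\omega(1-|\rho|)}\}$. For the others, separate the terms with $s=t$. ∎

For signals and images, neighboring coordinates are highly correlated, and the resolved dimension is finite even though $p=\infty$. Let $T=\mathbb R^D/\mathbb Z^D$. We call $x$ a *stationary field of smoothness* $H>0$ if
$$\rho(s,t)=\sum_{j\in\mathbb Z^D}f_j\cos\big(2\pi j\cdot(s-t)\big),\qquad f_j=f_{-j}=\Theta\big((1+|j|)^{-D-2H}\big).$$
Periodic Matérn fields are examples. Such a field is mean square differentiable iff $H>1$. Its eigenvalues are $\Theta(k^{-1-2H/D})$, so without rounding it is not benign [2]. Points at distance $n^{-1/D}$ have increments of order
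$$\beta_n=\begin{cases}n^{-H/D}&\text{if }H<1,\\ n^{-1/D}\sqrt{\ln n}&\text{if }H=1,\\ n^{-1/D}&\text{if }H>1.\end{cases}$$

**Theorem 7.** Fix a stationary field of smoothness $H$ and any $\theta^*\in\mathbb H$. Let $\alpha_n\in(0,1]$, and in the case $D=1\le H$ assume $\alpha_n\le1/\ln n$. Then $\alpha_n$ is benign iff
$$n^{-H/D}\ll\alpha_n\ll\beta_n .$$
In that case $\hat\theta$ interpolates with probability tending to one, and
$$\mathbb E_\varepsilon R(\hat\theta)=\Theta_P\bigg(\Big(\frac{n^{-H/D}}{\alpha_n}\Big)^{\frac{2D}{D+2H}}+\Big(\frac{\alpha_n}{\beta_n}\Big)^{D}\bigg).$$
In particular, a benign sequence exists iff $H\ge1$.

Balancing the two terms gives the best rate. It is $n^{-2(H-1)/(D+2H+2)}$ for $H>1$, and $(\ln n)^{-D/(D+4)}$ for $H=1$.

The lower end of the window is the error of the best $n$-dimensional approximation of the field. The upper end is the error of a piecewise constant approximation with $n$ pieces. So rounding can help exactly when the first is much smaller than the second.

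The upper end comes from the geometry of the eigenfunctions. With unstructured eigenfunctions, much coarser grids are allowed.

**Theorem 8.** Let $\mu$ be uniform on $T=\{-1,1\}^{\mathbb N}$, and let $x(t)=\sum_i\sqrt{\lambda_i}\,z_it_i$ with $z_i$ independent standard gaussians. Suppose $\alpha_n^2\le\lambda_{\lceil4\ln n\rceil}$.

1. If $\lambda_k=\Theta(k^{-q})$ with $q>1$, then $\alpha_n$ is benign iff $\alpha_n^2\gg n^{1-q}$. In that case $\mathbb E_\varepsilon R(\hat\theta)=\Theta_P\big((n^{q-1}\alpha_n^2)^{-1/q}\big)$.
2. If $\lambda_k=\Theta(e^{-qk})$ with $q>0$, then $\alpha_n$ is benign iff $\ln(1/\alpha_n)\ll n$. In that case $\mathbb E_\varepsilon R(\hat\theta)=\Theta_P\big(\ln(1/\alpha_n)/n\big)$.

For example, take eigenvalues of order $k^{-2}$. For a stationary field on the circle, no precision is benign. With the eigenfunctions of Theorem 8, $O(\log\log n)$ bits give excess risk of order $n^{-1/2}\ln n$. So once covariates are rounded, no condition on the eigenvalues of $\Sigma$ alone can characterize benign overfitting.

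## 4 Quantized neural networks

The process in Theorem 8 is an infinitely wide linear layer with random sign weights, applied to a gaussian input. The estimator $\hat\theta$ is the minimum norm output layer fitted to its quantized activations. Quantization is the only nonlinearity in this network, and it makes an inconsistent interpolator consistent.

Haas et al. [7] realize their spiked kernels by adding a small, fast sine wave to the activation function. Rounding adds a sawtooth wave, so low precision hardware makes a similar modification automatically. Our theorems do not cover nonlinear activations or trained hidden layers, since the features before rounding are then not gaussian.

## 5 Proof

The letter $a$ denotes universal constants. In this section, $\lesssim$ and $\asymp$ hide factors that depend only on $\delta$, $\chi$ and $b$. We choose $b$ large first, and then $c$.

### Outline

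For $1\le k\le k^*$, let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$. Identify its range with $\mathbb R^k$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The subscript $\perp$ denotes projection by $I-\Pi$. Define
$$Z=\tilde X\Pi\Lambda^{-1/2},\qquad A_\perp=\tilde X_\perp\tilde X_\perp^\top,\qquad A=\tilde X\tilde X^\top=Z\Lambda Z^\top+A_\perp,$$
$$W=\Lambda Z^\top A^\dagger=\Lambda^{1/2}\Pi\tilde X^\dagger .$$
Since $k-1<k^*$,
$$\alpha^2\le\tau_k\le\tau_{k-1}<bn\lambda_k.\tag{1}$$
Also $Z=Z_0+E\Pi\Lambda^{-1/2}$, where $Z_0$ is a standard gaussian matrix. For $k\le n/16$, the singular values of $Z_0$ lie in $[0.7\sqrt n,1.3\sqrt n]$ with probability at least $1-2e^{-n/a}$.

We first show that the rounding errors of different examples are nearly orthogonal, both to each other and to the range of $\Pi$. It follows that $Z$ and $A_\perp$ are well conditioned, and this gives the matching bounds. A separate argument treats large $k^*$.

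### Second moments of the rounding errors

Let
$$\psi_m(u)=\sum_{l\ge m}\frac{(-1)^l}{\pi l}\sin(2\pi lu),\qquad g_m=\alpha\,\psi_m(x/\alpha).$$
Then $\psi_1$ is the sawtooth function and $e=g_1$. The next lemma is proved in Appendix A, by the classical Fourier method for quantization errors [4, 16].

**Lemma 9.**

1. $\frac12(\Sigma+\Sigma_e)\preceq\tilde\Sigma\preceq2(\Sigma+\Sigma_e)$, $\ \|\Sigma_e\|\le a\alpha^2/p_\alpha$, and $\operatorname{tr}\Sigma_e^2\asymp\alpha^4/P_\alpha$.
2. $\mathbb E(\|e\|^2-\alpha^2/12)^2\le a\alpha^4/p_\alpha$ and $\mathbb E\langle x_\perp,e\rangle^2\le a\alpha^2\,\mathbb E\|x_\perp\|^2/p_\alpha$.
3. If $w$ is a local component, then $|\mathbb E[e(t)\mid x^0]|\le a\alpha/n$ and $\|\mathbb E[ee^\top\mid x^0]\|\le a\alpha^2/p_\alpha(w)$.
4. If $Q$ is an orthogonal projection whose kernel has dimension $j$, then
$$\mathbb E\langle Q\tilde x,g_m\rangle\ge\frac{\alpha^2}m\Big(\frac1{22}-\frac{aj}{p_{\alpha/m}}\Big).$$

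### Near orthogonality

Until Lemma 12, assume that $k=k^*<n/16$ and that (a) or (b) holds, and write $\tau=\tau_k$. We have $k\ge1$, because $bn\lambda_1>2\ge\tau_0$. We use three known facts.

**(F1) Decoupling** [6]. Let $(u_i,v_i)$ be independent pairs of random vectors, and let $(v_i')$ be an independent copy of $(v_i)$. The off-diagonal part of the matrix $(\langle u_i,v_j\rangle)$ has expected norm at most $4\,\mathbb E\|(\langle u_i,v_j'\rangle)\|$.

**(F2)** [14, Lemma 1]. Let $u_1,\dots,u_n$ be i.i.d. vectors with $\|u_i\|\le L$, and let $z\ge n\|\mathbb Eu_1u_1^\top\|$. Then
$$\Pr\Big(\Big\|\sum_iu_iu_i^\top\Big\|>3z\Big)\le4n^2e^{-z/(aL^2)}.$$
The bound is free of the dimension, so it holds in $\mathbb H$.

**(F3)** [1]. Let $G$ be a centered gaussian matrix with at most $n$ rows and $n$ columns, and let $\operatorname{Cov}(G)$ be the covariance matrix of its entries. Then
$$\mathbb E\|G\|\le a\Big(\|\mathbb EGG^\top\|^{1/2}+\|\mathbb EG^\top G\|^{1/2}+\|\operatorname{Cov}(G)\|^{1/2}\ln^{3/2}n\Big).$$
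If the rows are independent with covariances $S_i$, the three norms equal $\max_i\operatorname{tr}S_i$, $\|\sum_iS_i\|$ and $\max_i\|S_i\|$.

**Lemma 10.** For every $\epsilon>0$, if $c$ is large enough, then
$$\mathbb E\|E\Pi\|\le\epsilon\alpha,\qquad\mathbb E\big\|EE^\top-\tfrac{\alpha^2}{12}I_n\big\|\le\epsilon\alpha^2 .$$

*Proof.* By Lemma 9(2), the diagonal part of $EE^\top-\frac{\alpha^2}{12}I_n$ has expected norm at most $a\alpha^2\sqrt{n/p_\alpha}$. Let $\Delta$ be the expected norm of its off-diagonal part.

Under (a), Frobenius norms suffice. Lemma 9(1) gives $\Delta^2\le n^2\operatorname{tr}\Sigma_e^2\le an^2\alpha^4/p_\alpha$ and $\mathbb E\|E\Pi\|_F^2\le ank\alpha^2/p_\alpha$.

Now assume (b). The idea is that $w$ acts as a dither [15] that is already present in the data. After merging blocks of the same color, we may assume there are at most $2\ln^4n+\chi\le n$ blocks. For a block $J$, let $e_{iJ}=e_i\mathbb 1_J$, so that $\|e_{iJ}\|^2\le\alpha^2\ln^{-4}n$. Put
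$$\Gamma=\max_J\Big\|\sum_ie_{iJ}e_{iJ}^\top\Big\|,\qquad\eta^2=\frac n{p_\alpha}+\frac1{\ln n}.$$
By (F2), a union bound, and the trivial bound $\Gamma\le n\alpha^2$, we have $\mathbb E\Gamma\le a\alpha^2\eta^2$.

Fix a linear map $M$ from $\mathbb H$ to a Euclidean space of dimension at most $n$, and condition on $x_1^0,\dots,x_n^0$. By Lemma 9(3), the conditional mean of $EM^\top$ has norm at most $a\alpha\|M\|/\sqrt n$.

Split the centered matrix by color. For one color $\mathcal C$, the vectors $e_{iJ}$ with $i\le n$ and $J\in\mathcal C$ are conditionally independent. By gaussian symmetrization, this color contributes at most $a\,\mathbb E\|G\|$, where row $i$ of $G$ is $\sum_{J\in\mathcal C}\xi_{iJ}Me_{iJ}$ and the $\xi_{iJ}$ are independent standard gaussians.

Given the data, these rows are independent with covariances $S_i=\sum_{J\in\mathcal C}Me_{iJ}e_{iJ}^\top M^\top$. Since the blocks are disjoint,
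$$\|S_i\|\le\|M\|^2\alpha^2\ln^{-4}n,\qquad\Big\|\sum_iS_i\Big\|\le\|M\|^2\,\Gamma .$$
So (F3) gives
$$\mathbb E\|EM^\top\|\le a\sum_{\mathcal C}\Big(\mathbb E\max_i\sum_{J\in\mathcal C}\|Me_{iJ}\|^2\Big)^{1/2}+a\chi\eta\alpha\|M\|.\tag{2}$$

First take $M=\Pi$. Given $x_i^0$, the inner sum has independent terms in $[0,\alpha^2\ln^{-4}n]$. Its mean is at most $a\alpha^2k/p_\alpha(w)$, by Lemma 9(3) and the identity $\sum_J\operatorname{tr}(\mathbb 1_J\Pi\mathbb 1_J)=k$. By Chernoff's bound, the expected maximum is at most $a\alpha^2(1/c+\ln^{-3}n)$. This proves the first claim.

Next take $M=E'$, an independent copy of $E$, with corresponding quantity $\Gamma'$. Then
$$\sum_J\|E'e_{iJ}\|^2\le\Gamma'\sum_J\|e_{iJ}\|^2\le\Gamma'\alpha^2,\qquad \mathbb E\|E'\|\le\sqrt{\alpha^2+\Delta}.$$
By (F1) and (2), $\Delta\le a\chi\eta\alpha\sqrt{\alpha^2+\Delta}$. Since $\Delta$ is finite and $\eta^2\le1/c+1/\ln c$, the second claim follows. ∎

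### Concentration of $A_\perp$

**Lemma 11.** If $b$ and $c$ are large enough, then with probability at least $1-\delta/2$:

- $\|E\|\le\alpha$;
- the singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$;
- the eigenvalues of $A_\perp$ lie in $[\tau/24,2\tau]$.

*Proof.* By (1), $\|Z-Z_0\|\le\sqrt{bn}\,\|E\Pi\|/\alpha$. So the first two claims follow from Lemma 10 and Markov's inequality. For the third, write
$$A_\perp=X_\perp X_\perp^\top+EE^\top-E\Pi E^\top+X_\perp E^\top+EX_\perp^\top .$$
The standard net bound for gaussian Gram matrices [2, Appendix C] shows that, with probability at least $1-2e^{-n}$,
$$\Big\|X_\perp X_\perp^\top-\sum_{i>k}\lambda_i\,I_n\Big\|\le a\Big(n\lambda_{k+1}+\sqrt{n\lambda_{k+1}\tau}\Big)\le\frac{a\tau}{\sqrt b}.$$

By Lemma 9(2), the diagonal part of $X_\perp E^\top$ has expected norm at most $a\tau\sqrt{n/p_\alpha}$. For the off-diagonal part we use (F1). Given $E'$, the matrix $X_\perp E'^\top$ has independent gaussian rows with covariance at most $\lambda_{k+1}\|E'\|^2I_n$. So its expected norm is at most $2\sqrt{n\lambda_{k+1}}\,\mathbb E\|E'\|\le2\tau/\sqrt b$.

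These estimates and Lemma 10 show that, with the required probability, $A_\perp$ is within $\tau/24$ of $(\sum_{i>k}\lambda_i+\alpha^2/12)I_n$. The scalar here lies in $[\tau/12,\tau]$. ∎

### Matching bounds on the noise term

We work on the event of Lemma 11. There $A$ is invertible, so $\hat\theta$ interpolates. Let $S=\Sigma(I-\Pi)+\Sigma_e$. By Lemma 9(1), $\tilde\Sigma$ is within a factor of two of $\Sigma\Pi+S$, and
$$\|S\|\le\frac\tau n,\qquad\|S\|_F^2\asymp\sum_{i>k}\lambda_i^2+\frac{\alpha^4}{P_\alpha}.$$
By (1), $\|S^{1/2}\Pi\tilde X^\dagger\|_F^2\le b\|W\|_F^2$. The triangle inequality therefore gives
$$V\asymp\|W\|_F^2+\operatorname{tr}(A^{-2}F),\qquad F=\tilde X_\perp S\tilde X_\perp^\top.\tag{3}$$

The Woodbury identity gives
$$W=(\Lambda^{-1}+Z^\top A_\perp^{-1}Z)^{-1}Z^\top A_\perp^{-1}.$$
By (1) and Lemma 11, the matrix in parentheses has eigenvalues of order $n/\tau$, and $Z^\top A_\perp^{-1}$ has $k$ singular values of order $\sqrt n/\tau$. Hence $\|W\|_F^2\asymp k/n$.

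All eigenvalues of $A$ are at least $\tau/24$, and at least $n-k$ of them are at most $2\tau$. Since $\|F\|\le2\tau^2/n$,
$$\frac{\operatorname{tr}F}{4\tau^2}-\frac k{2n}\le\operatorname{tr}(A^{-2}F)\le\frac{24^2\operatorname{tr}F}{\tau^2}.\tag{4}$$

Now $\operatorname{tr}F$ is a sum of $n$ independent copies of $Y=\tilde x_\perp^\top S\tilde x_\perp$. With $S_\perp=(I-\Pi)S(I-\Pi)$, we have
$$\mathbb EY\asymp\|S_\perp\|_F^2,\qquad0\le\|S\|_F^2-\|S_\perp\|_F^2\le2k\tau^2/n^2 .$$
Moreover $Y\le2x_\perp^\top Sx_\perp+2e_\perp^\top Se_\perp$, and the means of these two quadratic forms sum to $\|S_\perp\|_F^2$. The first form has mean at most $\tau^2/n$ and second moment at most three times its squared mean. The second form is bounded by $\tau^2/n$. So $\mathbb EY^2\le a(\tau^2/n)\mathbb EY$.

By Chebyshev's inequality, with probability at least $1-\delta/2$,
$$|\operatorname{tr}F-n\mathbb EY|\le\tfrac12n\mathbb EY+\frac{a\tau^2}{\delta n}.$$
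Substitute this in (4) and (3). Since $k\ge1$, every error term is at most a constant times $k/n\asymp\|W\|_F^2$. We conclude that $V\asymp k/n+n\|S\|_F^2/\tau^2\asymp v$.

### Upper bound on the $B$ term

For every $h\in\mathbb H$, Lemma 11 gives
$$\tfrac12\sqrt n\,\|\Lambda^{1/2}\Pi h\|\le\|\tilde X\Pi h\|\le\|\tilde Xh\|+\sqrt{2\tau}\,\|h\|.$$
Hence $h^\top\tilde\Sigma h\le a(\|\tilde Xh\|^2+\tau\|h\|^2)/n$. Take
$$h=\tilde X^\dagger X\theta^*-\theta^*=-(I-\tilde X^\dagger\tilde X)\theta^*-\tilde X^\dagger E\theta^* .$$
Then $\|h\|\le6\|\theta^*\|$ and $\|\tilde Xh\|\le\alpha\|\theta^*\|$. Therefore
$$B\le2h^\top\tilde\Sigma h+2\|\Sigma_e\|\|\theta^*\|^2\le a\tau\|\theta^*\|^2/n .$$

### Lower bound for large $k^*$

The next lemma needs neither (a) nor (b).

**Lemma 12.** Let $c$ be large enough in terms of $b$ and $\delta$, and fix $\gamma\in(0,1/16]$. For all large $n$, if $p_\alpha\ge cn$ and $k^*\ge\gamma n$, then $V\gtrsim\gamma^3$ with probability at least $1-\delta$.

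*Proof.* Take $k=4\lfloor\gamma n/4\rfloor$. By (1) and Lemma 9(1), $\mathbb E\|Z-Z_0\|_F^2\le abnk/c$ and $\mathbb E\operatorname{tr}A_\perp\le2n\tau_k$. So, with probability at least $1-\delta$, the singular value bounds for $Z_0$ hold, and
$$\|Z-Z_0\|_F^2\le nk/100,\qquad\operatorname{tr}A_\perp\le6bn^2\lambda_k/\delta .$$
On this event $\|Z\|_F^2\le4nk$. By Weyl's inequality, $Z$ has at least $k/2$ singular values exceeding $\sqrt n/2$.

Thus the quadratic form of $Z\Lambda Z^\top$ is at least $n\lambda_k/4$ on the unit sphere of a subspace of dimension $k/2$. The form of $A_\perp$ is at most $24bn^2\lambda_k/(\delta k)$ on the unit sphere of a subspace of codimension $k/4$. The two subspaces meet in dimension at least $k/4$, and nonzero vectors $u$ in the intersection satisfy $u^\top Z\Lambda Z^\top u\gtrsim\gamma\,u^\top Au>0$. By the minimax principle,
$$\gamma k\lesssim\operatorname{tr}(Z\Lambda Z^\top A^\dagger)=\operatorname{tr}(ZW)\le\|Z\|_F\|W\|_F .$$
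Hence $V\ge\frac12\|W\|_F^2\gtrsim\gamma^2k/n$. ∎

Taking $\gamma=1/16$ completes the proof of Theorem 5. Theorems 7 and 8 are proved in Appendices B and C.

## 6 Conclusions and Further Work

Deterministic rounding can supply the many unimportant directions that benign overfitting requires. How many it supplies depends on the precision and on the correlations between coordinates. For stationary fields this gives an exact window of benign precisions, which opens at smoothness one.

Several questions remain. We do not know whether Theorem 5 holds without (a) or (b). When the resolved dimension is of order $n$ or smaller, our lower bound covers only stationary fields, and for $D=1\le H$ it omits $\alpha>1/\ln n$. It would also be useful to treat floating point formats, in which the grid width varies, and rounding errors made inside the solver.

## References

[1] A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

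[2] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020. arXiv:1906.11300.

[3] D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.

[4] W. Bennett. Spectra of quantized signals. *Bell Syst. Tech. J.* 27, 1948.

[5] S. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. AMS* 137, 1969.

[6] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.

[7] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[8] A. Jones and N. Whiteley. Generalisation and benign over-fitting for linear regression onto random functional covariates. arXiv:2508.13895.

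[9] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR* 21, 2020.

[10] G. Lecué and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.

[11] Z. Li, W. Su and D. Sejdinovic. Benign overfitting and noisy features. *JASA* 118, 2023.

[12] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

[13] A. McRae, S. Karnik, M. Davenport and V. Muthukumar. Harmless interpolation in regression and classification with structured features. *AISTATS*, 2022.

[14] R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15, 2010.

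[15] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12, 1964.

[16] A. Sripad and D. Snyder. A necessary and sufficient condition for quantization errors to be uniform and white. *IEEE Trans. Acoust. Speech Signal Process.* 25, 1977.

[17] A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR* 24, 2023.

[18] J. Zhang, A. May, T. Dao and C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*, 2019.

[19] L. Zhou, J. Simon, G. Vardi and N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*, 2024.

## A Proof of Lemma 9

Fix $s,t$ and write $\rho=\rho(s,t)$. For integers $j,l$, the variable $\xi=2\pi(jx(s)+lx(t))/\alpha$ has variance
$$v_{jl}=\omega(j^2+l^2+2jl\rho)\ge\omega\max\big\{(|j|-|l|)^2,\ l^2(1-|\rho|)\big\}.$$
Consequently
$$(1+v_{jl})e^{-v_{jl}/2}\le4\,e^{-(|j|-|l|)^2}\,e^{-l^2(1-|\rho|)/\alpha^2}.\tag{5}$$
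Fourier series of bounded periodic functions can be integrated termwise below, since they converge in $L^4$ and $x(t)/\alpha$ has a bounded density modulo one.

**Upper bounds.** By (5) and the Cauchy–Schwarz inequality, bounded $1$-periodic functions $f,g$ of mean zero satisfy
$$\big|\mathbb E\,f(x(s)/\alpha)\,g(x(t)/\alpha)\big|\le a\|f\|_2\|g\|_2\,e^{-(1-|\rho|)/\alpha^2}.\tag{6}$$
By Schur's test, the kernel $e^{-(1-|\rho(s,t)|)/\alpha^2}$ has operator norm at most $1/p_\alpha$. Taking $f=g=\psi_1$ bounds $\|\Sigma_e\|$. Taking $f=g=\psi_1^2-1/12$ gives the first claim of Part 2.

For centered $u,u'$ jointly gaussian with $\xi$,
$$\mathbb E[uu'e^{i\xi}]=\big(\mathbb E[uu']-\mathbb E[u\xi]\,\mathbb E[u'\xi]\big)e^{-v_{jl}/2}.$$
So, by (5), inserting $x_\perp(s)x_\perp(t)$ on the left of (6) multiplies the bound by the two standard deviations. Integrating over $s,t$ gives the second claim of Part 2.

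For Part 3, let $\nu^2$ be the variance of $w$. Apply (6) to $w/\nu$ at precision $\alpha/\nu$, with translates of $\psi_1$. The conditional mean is at most $\alpha\sum_{l\ge1}e^{-2\pi^2l^2\nu^2/\alpha^2}\le a\alpha/n$ in absolute value.

**Exact formulas.** Termwise integration gives $\mathbb E[x(s)g_m(t)]=\gamma_m\rho$, where
$$\gamma_m=2\sum_{l\ge m}(-1)^le^{-\omega l^2/2},\qquad|\gamma_m|\le10^{-8}\alpha^2/m .$$
In particular $\tilde\Sigma=(1+2\gamma_1)\Sigma+\Sigma_e$, which gives the first claim of Part 1. Likewise
$$\mathbb E[e(s)g_m(t)]=\alpha^2\sum_{j\ge1,\,l\ge m}\frac{(-1)^{j+l}}{\pi^2jl}\,e^{-\omega(j^2+l^2)/2}\sinh(jl\omega\rho).\tag{7}$$

Put $\kappa=\sinh(\omega\rho)/\sinh\omega$. The ratio $\sinh(jlu)/\sinh u$ is nondecreasing in $|u|$, so the $(j,l)$ term of the sum has absolute value at most $|\kappa|e^{-\omega(j-l)^2/2}/(2\pi^2jl)$. The terms with $j\ne l$ therefore total at most $10^{-8}|\kappa|/m$. The terms with $j=l$ all have the sign of $\rho$.

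For $m=1$, the terms with $j=l$ total between $|\kappa|/20$ and $|\kappa|/12$ in absolute value. This gives $\operatorname{tr}\Sigma_e^2\asymp\alpha^4/P_\alpha$.

For $s=t$ and any $m$, they total at least $1/(20m)$. So $\mathbb E\langle e,g_m\rangle\ge\alpha^2/(21m)$. By (5), the kernel (7) is at most $a(\alpha^2/m)e^{-m^2(1-|\rho|)/\alpha^2}$ in absolute value, so its operator norm is at most $a\alpha^2/(mp_{\alpha/m})$. Each dimension removed by $Q$ changes the trace by at most this norm. Finally $|\mathbb E\langle Qx,g_m\rangle|\le|\gamma_m|$, and Part 4 follows. ∎

## B Stationary fields

In this appendix, constants may depend on the field, and $|h|$ is the sup-norm distance from $h$ to $0$ on the torus.

### Increments and local components

Fix a smooth, even, nonnegative function $\phi\not\equiv0$ supported in $[-\frac12,\frac12]^D$, and let $\Phi=\phi*\phi$. For $\ell\le1/2$, define
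$$\rho_\ell(h)=\int_0^\ell z^{2H}\,\Phi(h/z)\,\frac{dz}z .$$
This function is nonnegative and vanishes for $|h|\ge\ell$, and $\rho_\ell(0)\asymp\ell^{2H}$. Its Fourier coefficients are
$$\int_0^\ell z^{D+2H}\,\hat\phi(zj)^2\,\frac{dz}z\asymp(1/\ell+|j|)^{-D-2H}.\tag{8}$$
Since $\Phi(0)-\Phi(h)\asymp\min\{1,|h|^2\}$,
$$\rho_\ell(0)-\rho_\ell(h)\asymp\int_0^\ell z^{2H}\min\{1,|h|^2/z^2\}\,\frac{dz}z .\tag{9}$$

For $\ell=1/2$, the coefficients (8) are comparable to $f_j$, so (9) is comparable to $1-\rho(0,h)$. Also $1+\rho\ge2f_0$. Therefore $1-|\rho(s,t)|\asymp\varphi(|s-t|)^2$, where
$$\varphi(u)=u^H,\qquad\varphi(u)=u\sqrt{\ln(e/u)},\qquad\varphi(u)=u$$
for $H<1$, $H=1$ and $H>1$ respectively. In particular $\beta_n\asymp\varphi(n^{-1/D})$.

Direct integration bounds $1/p_\alpha$ from above. Restricting to the set where $\omega(1-\rho)\le1$ bounds $1/P_\alpha$ from below. With Lemma 6, we obtain in the same three cases
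$$p_\alpha\asymp P_\alpha\asymp\quad\alpha^{-D/H},\qquad\big(\sqrt{\ln(e/\alpha)}/\alpha\big)^D,\qquad\alpha^{-D}.\tag{10}$$
So $p_\alpha\gg n$ iff $\alpha\ll\beta_n$.

### Lower bound for coarse rounding

**Lemma 13.** In the setting of Theorem 7, suppose $\alpha\ge\beta_n/K_0$ for a constant $K_0$. Then, for large $n$, $V\gtrsim1$ with probability at least $1/2$. The implied constant may depend on $K_0$.

*Proof.* Put $\zeta=\alpha\beta_n$. Let $\Pi_j$ project onto the top $j$ eigenvectors of $\tilde\Sigma$, and let $t_j=\mathbb E\|(I-\Pi_j)\tilde x\|^2$.

*Step 1: the tail of $\tilde\Sigma$ decays.* Let $d=x(s)-x(t)$. The midpoint $(x(s)+x(t))/2$ is independent of $d$ and has variance at least $f_0$, so its density modulo $\alpha$ is $\lesssim1/\alpha$. Hence $\Pr(\tilde x(s)\ne\tilde x(t)\mid d)\lesssim|d|/\alpha$. Since $|\tilde x(s)-\tilde x(t)|\le|d|+\alpha$,
$$\mathbb E(\tilde x(s)-\tilde x(t))^2\lesssim\varphi(|s-t|)^2+\alpha\,\varphi(|s-t|).$$
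Approximating $\tilde x$ by its averages over $\lfloor j^{1/D}\rfloor^D$ equal cubes gives $t_j\lesssim\alpha\varphi(j^{-1/D})$ for $j\ge n$. So, for integers $K\ge1$,
$$t_{Kn}\lesssim\zeta\,K^{-\min\{H,1/2\}/D}.\tag{11}$$
Let $u=(I-\Pi_{2n})\tilde x$. Its covariance has trace at most $t_n$ and norm at most $t_n/n$. So $\mathbb E\|u\|^2\lesssim\zeta$, and $\mathbb E\langle u,u'\rangle^2\lesssim\zeta^2/n$ for an independent copy $u'$.

*Step 2: $\|u\|^2\asymp\zeta$ with constant probability.* Take $m=\lceil K_1\alpha/\beta_n\rceil$, with $K_1$ a large constant. By (10) and Lemma 9(4), $\mathbb E\langle u,g_m\rangle\gtrsim\alpha^2/m\asymp\zeta$.

We bound $\mathbb E\|g_m\|^4$ by the second moment calculation used for local times [5]. By (5), the joint density of $(x(s),x(t))/\alpha$ modulo one is at most
$$\sum_{j,l}e^{-v_{jl}/2}\le a\Big(1+\frac{\alpha}{\sqrt{1-|\rho(s,t)|}}\Big).$$
The functions $\psi_m$ are uniformly bounded, and $\int_0^1\psi_m^2\le1/m$. Hence
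$$\mathbb E\|g_m\|^4\lesssim\frac{\alpha^4}{m^2}\int\min\Big\{m,\ 1+\frac\alpha{\varphi(|h|)}\Big\}\,dh\lesssim\zeta^2 .$$
For the last step, $1/\varphi(|h|)$ is integrable unless $D=1\le H$. In that case the integral is $O(1+\alpha\ln n)$, which is bounded by assumption.

By Hölder's inequality, for every $z>0$,
$$\zeta\lesssim\mathbb E\|u\|\|g_m\|\lesssim z\sqrt\zeta+\zeta\Pr(\|u\|>z)^{1/4}.$$
Take $z$ to be a small multiple of $\sqrt\zeta$, and apply Markov's inequality to the upper tail. This gives a constant $c_1$ with $\Pr(\zeta/c_1\le\|u\|^2\le c_1\zeta)\ge1/c_1$.

*Step 3: $A=\tilde X\tilde X^\top$ has many large eigenvalues.* Let $G$ be the Gram matrix of those $u_i$ whose squared norms lie in this interval. For large $n$, with probability at least $0.8$, we have $\operatorname{tr}G\gtrsim n\zeta$ and $\|G\|_F^2\lesssim n\zeta^2$.

At least $(\operatorname{tr}G)^2/(4\|G\|_F^2)$ eigenvalues of $G$ are at least $\operatorname{tr}G/(2n)$. The matrix $A$ dominates the Gram matrix of all the $u_i$. So, by interlacing, there is a constant $c_2$ such that $A$ has $j=\lceil n/c_2\rceil$ eigenvalues of size at least $\zeta/c_2$.

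*Step 4: conclusion.* By (11) and Markov's inequality, for a large constant $K$, with probability at least $0.8$,
$$\|\tilde X(I-\Pi_{Kn})\|_F^2\le\frac{j\zeta}{2c_2},\qquad\|\tilde X\tilde\Sigma^{-1/2}\Pi_{Kn}\|_F^2\le10Kn^2 .$$
On both events, the top $j$ right singular vectors $q_l$ of $\tilde X$ satisfy $\sum_{l\le j}\|(I-\Pi_{Kn})q_l\|^2\le j/2$. Therefore
$$\frac j2\le\operatorname{tr}(\Pi_{Kn}\tilde X^\dagger\tilde X)\le\|\tilde\Sigma^{1/2}\tilde X^\dagger\|_F\,\|\tilde X\tilde\Sigma^{-1/2}\Pi_{Kn}\|_F\le n\sqrt{10KV}.$$
So $V\ge1/(40Kc_2^2)$. ∎

### Proof of Theorem 7

We have $\lambda_k\asymp k^{-1-2H/D}$ and $\sum_{i\ge k}\lambda_i\asymp k\lambda_k$. It follows from the definition of $k^*$ that:

- if $\alpha=O(n^{-H/D})$, then $k^*\gtrsim n$;
- if $\alpha\gg n^{-H/D}$, then
$$k^*\asymp(n/\alpha^2)^{D/(D+2H)}\ll n,\qquad\tau_{k^*}\asymp\alpha^2,\qquad v\asymp\frac{k^*}n+\frac n{P_\alpha}.\tag{12}$$

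*Necessity.* If the condition fails, there is a subsequence of one of two kinds. On the first, $\alpha\gtrsim\beta_n$, and Lemma 13 applies. On the second, $\alpha\ll\beta_n$ and $\alpha=O(n^{-H/D})$. Then $p_\alpha\gg n$ and $k^*\gtrsim n$, so Lemma 12 applies. In both cases $V$ does not tend to zero in probability.

*Sufficiency.* Suppose $n^{-H/D}\ll\alpha\ll\beta_n$. Then $H\ge1$ and $p_\alpha\gg n$. We verify condition (b) of Theorem 5.

Take $\ell=1/(2\lceil\ln^4n\rceil)$. By (8), for a small constant $c_0$, the Fourier coefficients of $c_0\rho_\ell$ are at most $f_j$. So $x=x^0+w$ in law, with independent stationary summands and with $w$ having covariance $c_0\rho_\ell$. The variance of $w$ is of order $\ell^{2H}\gg\alpha^2\ln n$.

Partition the torus into cubes of side $\ell$, and color each cube by the parities of its $D$ indices. Cubes of the same color are at distance at least $\ell$. So $w$ is a local component with $2^D$ colors.

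If $H>1$, then (9) is $\gtrsim\ell^{2H}|h|^2$, so $\alpha^Dp_\alpha(w)\gtrsim\ell^{HD}$. On the other hand, by (12),
$$\alpha^Dk^*\asymp\big(n\alpha^D\cdot\alpha^{2H-2}\big)^{D/(D+2H)},$$
which tends to zero polynomially in $n$. Hence $p_\alpha(w)\gg k^*$.

If $H=1$, then (9) is $\gtrsim|h|^2\ln n$ for $|h|\le n^{-1/(2D)}$, and $\gtrsim n^{-1/D}$ otherwise. Hence $p_\alpha(w)\gtrsim(\sqrt{\ln n}/\alpha)^D\gg n\ge k^*$.

So Theorem 5 applies for every $\delta$ and all large $n$. It gives $B\lesssim\|\theta^*\|^2\alpha^2/n\ll v$. The stated rate now follows from (10) and (12). ∎

## C Proof of Theorem 8

Here $1-\rho(s,t)=2\sum_i\lambda_i\mathbb 1[s_i\ne t_i]$, and $\rho(s,\cdot)$ has a symmetric distribution. Hence
$$\frac1{p_\alpha}\le2\prod_i\frac{1+e^{-2\lambda_i/\alpha^2}}2\le2\Big(\frac{1+e^{-2}}2\Big)^{4\ln n}\le2n^{-2.2}.$$
So condition (a) of Theorem 5 holds for large $n$, and $n/P_\alpha\le1/n$.

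In Part 1, the estimates of $k^*$ and $v$ from the proof of Theorem 7 apply with $2H/D$ replaced by $q-1$. In Part 2, $k^*\asymp\ln(n/\alpha^2)\asymp\ln(1/\alpha)$ and $n\sum_{i>k^*}\lambda_i^2/\tau_{k^*}^2\lesssim1/n$.

In both parts, the stated condition is equivalent to $k^*\ll n$. When it holds, Theorem 5 gives $\mathbb E_\varepsilon R(\hat\theta)=\Theta_P(k^*/n)$. When it fails, Lemma 12 applies along a subsequence. ∎
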